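# Matching for infinite teams: measurable costs and income effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In the matching model of Carlier and Ekeland, a team has one member from each category of agents, and wages must balance within every team. Their existence and characterization theorem allows a continuum of categories, but assumes compact spaces, continuous costs and quasi-linear utilities. We study how far these assumptions can be dropped.

With quasi-linear utilities, we prove strong duality, existence of optimal wages and the characterization of equilibria for nonnegative Borel costs on standard Borel spaces, with any measure on the categories that is finite or $\sigma$-finite. The only further assumption is that each quality has finite expected cost for a team drawn at random. Equilibria exist if, in addition, the quality space is Polish and costs are lower semicontinuous in the quality and coercive for a non-negligible set of categories.

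With income effects, under compactness and continuity assumptions, we prove that equilibria exist for all utilities if and only if the measure on the categories is purely atomic. With a continuum of categories, arbitrarily small income effects can destroy every equilibrium. Existence is restored if there are finitely many qualities, or if non-atomic categories may be split.

## 1 Introduction

A good comes in various qualities, and trading one unit takes a team: a buyer, together with one worker from each of several trades. Each agent looks at the wages offered to her own category and picks the quality she likes best. In equilibrium these separate choices fit together into teams, and every team pays for itself.

Carlier and Ekeland [8] proved that equilibria exist and that they are exactly the solutions of a pair of dual convex problems. Their Theorems 3 and 4 treat finitely many categories, and their Theorem 5 treats a measured space of categories. Throughout, spaces are compact, costs are continuous and utilities are quasi-linear. Chiappori, McCann and Nesheim [9] gave a linear programming approach. For the quadratic cost, one of the two problems defines the Wasserstein barycenter of Agueh and Carlier [2].

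For finitely many categories, the topological assumptions have since been relaxed. Acciaio, Kršek and Pammer [1] obtain equilibria in a dynamic model on Polish spaces. The underlying duality [18], like Kellerer's classical theorem [15], covers measurable costs dominated by a sum of integrable functions. For infinitely many categories, the duality theorems we know, those of [8] and of Bigot and Klein [7], need compactness and continuity. Barycenters of infinite families exist on noncompact spaces [19], but that existence proof does not produce wages.

Without quasi-linearity, existence is known for two-sided markets [20, 11] and for related notions of stability with finite coalitions [14, 12]. We know of no such result for infinite teams.

This paper has two aims. The first is to remove compactness and continuity from the duality and characterization theorems, for an arbitrary standard Borel space of categories (Theorems 1 and 2). Costs are nonnegative Borel functions, possibly infinite, and we only ask that a randomly drawn team have finite expected cost for each quality. An example shows that asking this for one quality is not enough. For the barycenter of any law with finite $p$-th moment, on any complete separable metric space, we obtain Kantorovich potentials that balance at every point.

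The second aim is to decide when quasi-linearity can be removed from the existence theorem, keeping compactness and continuity. The answer depends on the category space: it can be removed if and only if the measure on the categories is purely atomic (Theorem 3). Otherwise there are economies, arbitrarily close to quasi-linear ones, with no equilibrium. For an arbitrary measure we still obtain existence when the quality space is finite, or when non-atomic categories may be split into groups with different wage schedules. For finitely many categories, the positive statement is close to the nonemptiness of the $f$-core [14]. The new content of both parts concerns infinite teams.

Several ideas are borrowed. The use of Choquet's theorem is Kellerer's [15], and the use of Komlós' theorem in transport duality is taken from Beiglböck and Schachermayer [5]. The extension of wages to untraded qualities follows the nonlinear conjugacy of [20]. Our example without equilibrium is inspired by the games without pure equilibria of Khan, Rath and Sun [16], and splitting is the analogue of the remedy studied in [13].

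Sections 2 and 3 describe the model and its equilibria. Section 4 introduces the two optimization problems, and section 5 contains the results for quasi-linear utilities. Section 6 deals with income effects. Three technical proofs are in the appendix.

## 2 The model

### 2.1 Categories, types and qualities

Categories $\theta\in\Theta$ are weighted by a measure $m$. In category $\theta$, types $x\in X$ have distribution $\mu_\theta$. An agent of type $x$ who works on quality $z\in Z$ and receives $t$ has utility $t-c_\theta(x,z)$. Buyers are one of the categories: their cost is minus their valuation, and their transfer is minus the price.

### 2.2 Teams and transfers

A *balanced family of transfers* is a Borel function $\varphi:\Theta\times Z\to[-\infty,\infty)$ such that, for every $z\in Z$, the function $\theta\mapsto\varphi_\theta(z)$ is integrable and
$$\int_\Theta\varphi_\theta(z)\,dm(\theta)=0 .$$
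For each $z$, the value $-\infty$ is thus confined to a negligible set of categories. The lowest net cost available to an agent is
$$\varphi^c_\theta(x):=\inf_{z\in Z}\{c_\theta(x,z)-\varphi_\theta(z)\}.$$

### 2.3 Data and assumptions

Write $\Delta(Y)$ for the set of probabilities on $Y$, and set $\mu(d\theta,dx):=m(d\theta)\mu_\theta(dx)$. Until section 6 we assume:

- $\Theta$, $X$ and $Z$ are standard Borel spaces, and $m\in\Delta(\Theta)$;
- $\theta\mapsto\mu_\theta\in\Delta(X)$ and $c:\Theta\times X\times Z\to[0,\infty]$ are Borel;
- with $b_\theta(z):=\int_Xc_\theta(x,z)\,d\mu_\theta(x)$,
$$B(z):=\int_\Theta b_\theta(z)\,dm(\theta)<\infty\quad\text{for every }z\in Z. \tag{F}$$

We fix $z_0\in Z$ and set $a_\theta(x):=c_\theta(x,z_0)$, so that $a\in L^1(\mu)$.

A nonzero $\sigma$-finite $m$ reduces to this case: choose $h>0$ with $\int h\,dm=1$ and replace $(m,c,\varphi)$ by $(hm,c/h,\varphi/h)$. Adding an integrable function of $(\theta,x)$ to $c$ changes no one's choice, so costs bounded below by such a function are covered too. In particular, the setting of [8] is included.

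## 3 Equilibria

An *allocation* is a quality line $\nu\in\Delta(Z)$ together with a Borel family $(\gamma_\theta)$ such that, for $m$-a.e. $\theta$, $\gamma_\theta$ belongs to the set $\Pi(\mu_\theta,\nu)$ of couplings of $\mu_\theta$ and $\nu$. Equivalently, it is a probability $\gamma$ on $\Theta\times X\times Z$ with marginal $\mu$ on $\Theta\times X$ and marginal $m\otimes\nu$ on $\Theta\times Z$. Its cost is $J(\gamma):=\int c\,d\gamma$.

**Definition 1** *A matching equilibrium $(\varphi,\nu,\gamma)$ consists of a balanced family of transfers and an allocation such that*
$$c_\theta(x,z)-\varphi_\theta(z)=\varphi^c_\theta(x)\qquad\gamma\text{-a.e.}$$

## 4 The two optimization problems

### 4.1 Formulation

We use the following selection theorem [6, Propositions 7.47 and 7.50]. Take a Borel function on a Borel subset of a product of two standard Borel spaces. Its infimum in the second variable is universally measurable. Moreover, one can select $\varepsilon$-minimizers in a universally measurable way, and exact minimizers wherever they exist. Such selections agree almost everywhere with Borel ones.

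In particular $\varphi^c$ is universally measurable, and so is
$$\theta\mapsto W_\theta(\nu):=\inf\Big\{\int c_\theta\,d\gamma_\theta:\ \gamma_\theta\in\Pi(\mu_\theta,\nu)\Big\}$$
(on this point see also [21]). Since $\varphi^c\le a-\varphi(z_0)$, the integral $D(\varphi):=\int\varphi^c\,d\mu$ is well defined in $[-\infty,\infty)$. Consider
$$(\mathcal P)\quad\sup\{D(\varphi):\varphi\text{ balanced}\},\qquad\qquad(\mathcal P^*)\quad\inf_{\nu\in\Delta(Z)}\int_\Theta W_\theta(\nu)\,dm(\theta).$$

By the selection theorem, the value $V$ of $(\mathcal P^*)$ is the infimum of $J$ over all allocations, and $0\le V\le B(z_0)$. An allocation therefore minimizes $J$ if and only if $\nu$ solves $(\mathcal P^*)$ and $\gamma_\theta$ attains $W_\theta(\nu)$ for a.e. $\theta$.

### 4.2 Equilibria are optimal

Transfers need not be integrable for $m\otimes\nu$, so weak duality requires a short argument.

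**Lemma 1** *Let $\varphi$ be balanced and let $(\nu,\gamma)$ be an allocation. If $D(\varphi)>-\infty$, then*
$$J(\gamma)-D(\varphi)=\int(c-\varphi-\varphi^c)\,d\gamma\ \ge 0. \tag{1}$$
*If $(\varphi,\nu,\gamma)$ is an equilibrium, then $D(\varphi)>-\infty$, and hence $J(\gamma)=D(\varphi)$.*

**Proof.** Disintegrate $\gamma=\int\gamma^z\,d\nu(z)$. For $\nu$-a.e. $z$, the $\Theta$-marginal of $\gamma^z$ is $m$, so $\varphi(z)$ is $\gamma^z$-integrable with integral zero. If $\varphi^c\in L^1(\mu)$, then for a.e. $z$
$$\int(c-\varphi-\varphi^c)\,d\gamma^z=\int c\,d\gamma^z-\int\varphi^c\,d\gamma^z,$$
and integrating in $z$ gives (1).

At an equilibrium, $\int\varphi^c\,d\gamma^z=\int c\,d\gamma^z\ge0$ for a.e. $z$. Hence $\int(\varphi^c)^-d\mu\le\int(\varphi^c)^+d\mu<\infty$. $\square$

## 5 Existence and characterization of equilibria

### 5.1 Solving $(\mathcal P)$

We begin with a version of Kellerer's theorem for infinite teams. For any function $s\ge0$ on $\Theta\times X\times Z$, let $I(s)$ be the infimum of $\int u\,d\mu+t$ over all numbers $t$ and Borel functions $u:\Theta\times X\to[0,\infty]$, $p:\Theta\times Z\to[0,\infty]$ such that
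$$s\le u+p\ \text{ everywhere},\qquad\int p_\theta(z)\,dm(\theta)\le t\ \text{ for every }z .$$

**Proposition 1** *For every Borel $s:\Theta\times X\times Z\to[0,\infty)$, $I(s)$ equals the supremum $S(s)$ of $\int s\,d\gamma$ over all allocations.*

The proof is in the appendix. To apply this result we must truncate the cost. An allocation that is cheap for the truncated cost may put a few very expensive members in *every* team, so we cannot repair it by discarding teams. We reassign those members within their own categories instead.

**Proposition 2** *There are Borel sets $Z_n$ increasing to $Z$, all containing $z_0$, and Borel functions $v^n$ on $\Theta\times X$ and $\psi^n$ on $\Theta\times Z_n$ with values in $[-\infty,\infty)$, such that $v^n\in L^1(\mu)$, $\psi^n(z)\in L^1(m)$ and*
$$v^n+\psi^n\le c\ \text{ on }\Theta\times X\times Z_n,\qquad\int\psi^n_\theta(z)\,dm\ge0\ \text{ for }z\in Z_n,\qquad\int v^n\,d\mu\ge V-\tfrac1n .$$

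**Proof.** In this proof, redefine $a$ and $b$ to be $0$ where they are infinite. By (F), this changes them only on sets that are null for every allocation. For $k\ge1$, set $c_k:=\min(c,a+kb)$. We claim that every allocation satisfies
$$\int c_k\,d\gamma\ge V-\frac{B(z_0)}k. \tag{2}$$

Let $\eta:=1/k$ and $A:=\{c>a+kb\}$. Let $\alpha_\theta$ and $\beta_\theta$ be the marginals on $X$ and $Z$ of the restriction of $\gamma_\theta$ to the section $A_\theta$. The measures
$$\alpha'_\theta:=\eta\mu_\theta+(1-\eta)\alpha_\theta\le\mu_\theta,\qquad\beta'_\theta:=\eta\delta_{z_0}+(1-\eta)\beta_\theta$$
have the same mass $e_\theta\ge\eta$. Define
$$\gamma'_\theta:=(1-\eta)\,\gamma_\theta|_{A_\theta^c}+\frac{\alpha'_\theta\otimes\beta'_\theta}{e_\theta}.$$
Its marginals are $\mu_\theta$ and $(1-\eta)\nu+\eta\delta_{z_0}$. The second does not depend on $\theta$, so $\gamma'$ is an allocation. Since $e_\theta\ge\eta$ and $\alpha'_\theta\le\mu_\theta$, the product term costs at most
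$$\int a_\theta\,d\alpha'_\theta+k\int b_\theta\,d\beta_\theta\le\eta\int a_\theta\,d\mu_\theta+\int_{A_\theta}(a_\theta+kb_\theta)\,d\gamma_\theta .$$
Thus $V\le J(\gamma')\le\int c_k\,d\gamma+\eta B(z_0)$, which is (2).

Now take $k\ge B(z_0)$ and restrict the quality space to $\{B\le k\}$. There,
$$s:=a+kb-c_k+k(k-B)$$
is finite and nonnegative, and every allocation satisfies $\int s\,d\gamma=B(z_0)+k^2-\int c_k\,d\gamma$. By (2) and Proposition 1, there is an admissible triple $(u,p,t)$ for $I(s)$ with
$$\int u\,d\mu+t\le B(z_0)+k^2-V+\frac{B(z_0)+1}k .$$
Put $v:=a-u+k^2-t$ and $\psi:=k(b-B)-p+t$. Then $v+\psi\le c_k\le c$, and $\int\psi(z)\,dm\ge0$ for each $z$. Also $\int v\,d\mu\ge V-(B(z_0)+1)/k$. It remains to take an increasing sequence of integers $k_n\ge n(B(z_0)+1)$ and $Z_n:=\{B\le k_n\}$. $\square$

We use Komlós' theorem [17] in the following form. If $(f_n)$ is bounded in $L^1$, there are convex combinations of $f_n,f_{n+1},\dots$ that converge a.e., as $n\to\infty$, to an integrable function. We call these *forward convex combinations*.

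**Theorem 1** *Under the assumptions of section 2.3, $(\mathcal P)$ has a solution, and*
$$\max(\mathcal P)=\inf(\mathcal P^*).$$

**Proof.** By Lemma 1, it suffices to find a balanced $\varphi$ with $D(\varphi)\ge V$. Take $v^n,\psi^n$ from Proposition 2. Let $w^n_\theta:=\int v^n_\theta\,d\mu_\theta$, with the value $0$ on the null set where $v_\theta^n$ is not integrable. Subtract $w^n-V+1/n$ from $v^n$ and add it to $\psi^n$. The conclusions of Proposition 2 still hold. Moreover, for $\theta$ outside one null set,
$$\int v^n_\theta\,d\mu_\theta=V-\tfrac1n,\qquad\psi^n_\theta(z)\le b_\theta(z)+1\quad(z\in Z_n). \tag{3}$$
The second relation follows by integrating $v^n+\psi^n\le c$ against $\mu_\theta$.

Set $q^n:=\psi^n(z_0)$. It is bounded above by $b(z_0)+1$ and has nonnegative integral, so $(q^n)$ is bounded in $L^1(m)$. Next, $v^n\le a-q^n$ a.e. and $\int v^n\,d\mu\ge-1$, so $(v^n)$ is bounded in $L^1(\mu)$.

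Pass to forward convex combinations of the pairs $(v^n,\psi^n)$, so that $q^n$ converges $m$-a.e. to a finite limit and $v^n$ converges $\mu$-a.e. to some $v\in L^1(\mu)$. All the inequalities above are preserved, and $\int v^n_\theta\,d\mu_\theta\to V$ for a.e. $\theta$.

For a.e. $\theta$ the sequence $(q^n_\theta)$ is bounded, so $v^n_\theta\le a_\theta+C_\theta$ for some constant $C_\theta$. Fatou's lemma, applied within category $\theta$, gives $\int v_\theta\,d\mu_\theta\ge V$. Therefore $\int v\,d\mu\ge V$.

Define $\psi:=\limsup_n\psi^n$ on $\Theta\times Z$. Fix $z$. By (3) and Fatou's lemma, now applied across categories, $\psi(z)$ is integrable and $\int\psi(z)\,dm\ge0$. At every $(\theta,x)$ where $v^n$ has a finite limit, $v_\theta(x)+\psi_\theta(z)\le c_\theta(x,z)$ for all $z$.

Replace any infinite value $+\infty$ of $\psi$ by $0$, which changes none of these integrals. Then set $\varphi(z):=\psi(z)-\int\psi(z)\,dm$. This family is balanced and $\varphi\le\psi$, so $\varphi^c\ge v$ a.e. and $D(\varphi)\ge V$. $\square$

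### 5.2 Characterization and existence

**Theorem 2** *Under the assumptions of section 2.3, a balanced family $\varphi$ and an allocation $(\nu,\gamma)$ form a matching equilibrium if and only if:*

- *$\varphi$ solves $(\mathcal P)$,*
- *$\nu$ solves $(\mathcal P^*)$,*
- *$\gamma_\theta$ attains $W_\theta(\nu)$ for $m$-a.e. $\theta$.*

*In particular, an equilibrium exists if and only if $J$ has a minimizer, and each solution of $(\mathcal P)$ supports every minimizer.*

**Proof.** By Theorem 1 and section 4.1, the three conditions say that $D(\varphi)=V=J(\gamma)$. Since $D(\varphi)\le V\le J(\gamma)$ always holds, this is the same as $D(\varphi)=J(\gamma)$. By Lemma 1, that equality characterizes equilibria. $\square$

Topology enters only to produce a minimizer, and only in the variable $z$. The next result is proved in the appendix.

**Proposition 3** *Assume in addition that $Z$ is Polish and that every $c_\theta(x,\cdot)$ is lower semicontinuous. Assume also that $c_\theta(x,\cdot)$ has compact sublevel sets for all $x$ and all $\theta$ in a Borel set $\Theta_1$ with $m(\Theta_1)>0$. Then matching equilibria exist.*

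Transfers inherit uniform continuity from the costs.

**Proposition 4** *Assume, in addition to section 2.3, that $Z$ is a compact metric space and that the functions $c_\theta(x,\cdot)$ are finite, with a common bounded modulus of continuity $\omega$. Then $(\mathcal P)$ has a bounded solution which is continuous in $z$.*

**Proof.** Let $\varphi$ solve $(\mathcal P)$, and let $v$ be a finite Borel version of $\varphi^c$. Define $\psi_\theta(z)$ as the $\mu_\theta$-essential infimum of $c_\theta(\cdot,z)-v_\theta$. This is a Borel function of $(\theta,z)$.

For a.e. $\theta$ we have $\varphi_\theta\le\psi_\theta\le b_\theta-\int v_\theta\,d\mu_\theta$ on $Z$, so $\psi_\theta$ is finite at $z_0$ and has modulus $\omega$. Set $\psi_\theta=0$ for the other $\theta$. For $\mu$-a.e. $(\theta,x)$, the inequality $v+\psi\le c$ holds on a countable dense subset of $Z$, and hence on $Z$.

Since $\int\psi(z)\,dm\ge0$, the balanced family $\varphi':=\psi-\int\psi\,dm$ satisfies $D(\varphi')\ge\int v\,d\mu=V$. Finally, $\varphi'-\varphi'(z_0)$ is balanced and bounded, and has the same value. $\square$

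Together, these statements contain Theorems 3, 4 and 5 of [8].

### 5.3 Two examples

**Barycenters.** Let $(Y,d)$ be a complete separable metric space and $p\ge1$. Let $m$ be a probability on $\Theta=\Delta(Y)$ with $\iint d(x,z_0)^p\,d\theta(x)\,dm(\theta)<\infty$. Take $X=Z=Y$, $\mu_\theta=\theta$ and $c=d^p$. Condition (F) follows from the triangle inequality, and optimal couplings always exist.

Theorems 1 and 2 give a single Borel family $\varphi$, with $\int\varphi_\theta(z)\,dm=0$ at *every* $z\in Y$, such that the $p$-Wasserstein barycenters of $m$ are exactly the quality lines of the equilibria with transfers $\varphi$. Neither local compactness nor absolute continuity is needed.

**Condition (F) at one quality is not enough.** Let $\Theta=Z=\{0,1,2,\dots\}$, with counting measure on $\Theta$. Each category has types $0$ and $1$ in equal proportions. The costs are
$$c_0(x,z)=\mathbf 1_{\{z=0\}},\qquad c_\theta(x,z)=x\,\mathbf 1_{\{1\le z\le\theta\}}\quad(\theta\ge1).$$
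Then $B(0)=1$. A quality line with $\nu(\{0\})<1/2$ has infinite cost, and any other costs at least $1/2$. So $(\delta_0+\delta_1)/2$, which costs $1/2$, solves $(\mathcal P^*)$.

Nevertheless there is no equilibrium. Suppose there were one, normalized so that $\varphi_\theta(0)=0$. For each $z\ge1$, summability gives $\varphi_\theta(z)<1$ for large $\theta$, and in those categories type $1$ does not choose $z$. Hence $\nu(\{1,\dots,n\})\le1/2$ for all $n$, and quality $0$ is chosen by someone in every category. It follows that $\varphi_0(z)\le-1$ for $z\ge1$, and that $\varphi_\theta(z)\le0$ for $1\le\theta<z$.

There is also a quality $z_1$ chosen by type $0$ in all large categories: take any $z_1\ge1$ charged by $\nu$, or $z_1=0$ if $\nu=\delta_0$. In those categories $\varphi_\theta(z)\le\varphi_\theta(z_1)$ for all $z$. For large $z$, balance then gives
$$0\le-1+\sum_{\theta\ge z}\varphi_\theta(z_1),$$
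which fails as $z\to\infty$.

## 6 Extension to utilities with income effects

### 6.1 Setting and result

In this section $X$ and $Z$ are compact metric spaces, and an agent who receives $t$ has utility $U_\theta(x,z,t)$. Let $\mathcal U$ be the set of continuous $U:X\times Z\times\mathbb R\to\mathbb R$ such that every $U(x,z,\cdot)$ is an increasing bijection of $\mathbb R$. We give it the topology of locally uniform convergence.

An economy is *regular* if $\theta\mapsto(U_\theta,\mu_\theta)$ is Borel and all the $U_\theta$ lie in a compact set $\mathcal U_0\subset\mathcal U$. This holds when $\Theta$ is compact metric, $U_\theta\in\mathcal U$ is jointly continuous and $\mu_\theta$ is Borel in $\theta$, as in [8].

**Definition 2** *A matching equilibrium consists of a balanced family $\varphi$ and an allocation $(\nu,\gamma)$ such that, with the convention $U_\theta(x,z,-\infty)=-\infty$,*
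$$U_\theta(x,z,\varphi_\theta(z))=\sup_{z'\in Z}U_\theta(x,z',\varphi_\theta(z'))\qquad\gamma\text{-a.e.}$$

Let $\Theta_c$ be the complement of the set of atoms of $m$. The *split economy* is obtained by replacing $(\Theta_c,m)$ with $(\Theta_c\times[0,1],m\otimes\mathrm{Leb})$, where category $(\theta,r)$ has the data of $\theta$. Atoms are not split.

**Theorem 3** *Let $(\Theta,m)$ be a standard Borel probability space.*

1. *For every regular economy, the split economy has an equilibrium. The economy itself has one if $m$ is purely atomic or if $Z$ is finite. In all these cases the transfers can be taken bounded and continuous in $z$.*
2. *Suppose $m$ is not purely atomic, and let $\varepsilon>0$. Then there is a regular economy on $(\Theta,m)$ with no equilibrium, whose utilities have the form*
$$U_\theta(x,z,t)=t-c_\theta(x,z)+o_\theta(x,z,t),\qquad|o|\le\varepsilon,\quad|\partial_to|\le\varepsilon .$$

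*Thus all regular economies on $(\Theta,m)$ have equilibria if and only if $m$ is purely atomic.*

### 6.2 Existence

Let $\Omega:=\mathcal U_0\times\Delta(X)$, a compact metric space, and write $\omega(\theta):=(U_\theta,\mu_\theta)$. We say that $f\in C(Z)$ *clears* $\omega=(U,\mu')\in\Omega$ *at* $\nu$ if some coupling of $\mu'$ and $\nu$ is concentrated on the pairs $(x,z)$ such that $z$ maximizes $U(x,\cdot,f(\cdot))$.

The set of such triples $(\omega,f,\nu)$ is closed. Indeed, the condition says that a nonnegative continuous function, which depends continuously on $(U,f)$, has integral zero against the coupling, and $\Delta(X\times Z)$ is compact.

The following lemma is proved in the appendix.

**Lemma 2** *There is a compact set $\mathcal K\subset C(Z)$ with the following property. Given finitely many $\omega_j\in\Omega$, weights $m_j>0$ and a finite set $Z'\subset Z$ containing $z_0$, there are $f_j\in\mathcal K$ and $\nu\in\Delta(Z')$ such that each $f_j$ clears $\omega_j$ at $\nu$, and $\sum_jm_jf_j$ is nonnegative on $Z'$ and zero $\nu$-a.e.*

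**Proof of Theorem 3, part 1.** Let $\theta_1,\theta_2,\dots$ be the atoms of $m$, with masses $m_1,m_2,\dots$ Let $\rho$ be the image of $m|_{\Theta_c}$ under $\omega$. Choose finitely supported measures $\rho_n$ converging weakly to $\rho$. Choose also finite sets $Z'_n\ni z_0$ increasing to a dense subset of $Z$.

Apply Lemma 2 on $Z'_n$ to the characteristics $\omega(\theta_k)$ for $k\le n$, together with the points charged by $\rho_n$, each with its own weight. We obtain a quality line $\nu_n$, wages $f^n_k$ for the atoms, and wages $f^n_\omega$ for the other points. Let $Q_n$ be the image of $\rho_n$ under $\omega\mapsto(\omega,f^n_\omega)$.

Along a subsequence, $\nu_n\to\nu$, $f^n_k\to f_k$ for every $k$, and $Q_n\to Q$ weakly on $\Omega\times\mathcal K$. By equicontinuity, the total wages converge uniformly to
$$\Phi:=\sum_km_kf_k+\int f\,dQ(\omega,f).$$
Hence $\Phi\ge0$ on $Z$, and $\Phi=0$ on the support of $\nu$. By closedness, $f_k$ clears $\omega(\theta_k)$ at $\nu$, and $f$ clears $\omega$ at $\nu$ for $Q$-a.e. $(\omega,f)$.

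Disintegrate $Q=\rho(d\omega)Q_\omega(df)$. Choose a Borel map $F:\Omega\times[0,1]\to\mathcal K$ such that $F(\omega,\cdot)$ has law $Q_\omega$. Give the wage $f_k-\Phi$ to the atom $\theta_k$, and the wage $F(\omega(\theta),r)-\Phi$ to category $(\theta,r)$.

This family is balanced. Subtracting $\Phi$ only lowers wages outside the support of $\nu$, so almost every category is still cleared at $\nu$. The selection theorem provides a Borel family of couplings, and we have an equilibrium of the split economy. If $m$ is purely atomic, nothing was split.

Suppose finally that $Z$ is finite. Let $C_\theta\subset\mathbb R^Z$ be the compact set of those $f\in\mathcal K$ that clear $\omega(\theta)$ at $\nu$. For a.e. $\theta\in\Theta_c$, the mean of $Q_{\omega(\theta)}$ lies in the convex hull of $C_\theta$. On an atomless space, a bounded Borel correspondence with values in $\mathbb R^Z$ has the same integral as its convex hull [3]. So there is a Borel selection $f_\theta\in C_\theta$ with $\int_{\Theta_c}f_\theta\,dm=\int f\,dQ$. We use it in place of $F$. $\square$

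### 6.3 An economy without equilibrium

We prove part 2 of Theorem 3, and may assume $\varepsilon\le1$. One family of categories will confine $\nu$ to a set parametrized by a sequence $y$. In a second family, $y$ determines a difference of utilities between two extreme types. Income effects make it impossible to balance the budget for any $y$.

**The data.** Let $K:=\{0\}\cup\{\kappa_n:n\ge0\}$ with $\kappa_n:=2^{-n}$, and let $\mathbb T:=\mathbb R/\mathbb Z$. Give $K\times\mathbb T$ the sum metric $d$ and the probability
$$\lambda:=\sum_n2^{-n-1}\delta_{\kappa_n}\otimes\mathrm{Leb}.$$
Qualities are the triples $z=(\kappa,\sigma,r)\in Z:=K\times\{-1,1\}\times\mathbb T$. The function $\tau(r):=2\,\mathrm{dist}(r,\mathbb Z)$ is uniformly distributed on $[0,1]$.

The atomless part of $m$ contains two disjoint Borel sets of equal positive mass. Up to null sets and a common factor, we identify them with $[0,1]$ and $\mathbb T$, each with Lebesgue measure. All remaining categories have utility $t$ and an arbitrary fixed type distribution. The type space is the disjoint union of $[0,1]$ and $K\times\mathbb T$. On the component that a category does not charge, its utility is $t$.

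*Categories $\theta\in[0,1]$.* Types lie in $[0,1]$ and have law $\mu_*:=(\delta_0+\mathrm{Leb}+\delta_1)/3$. Set $h_\theta(\kappa_n):=2^{-n-1}\theta^n$ and $h_\theta(0):=0$. Let $\ell_\theta(z)$ be the point of $[0,1]$ nearest to
$$3\tau(r)-1+\sigma h_\theta(\kappa).$$
For fixed $(\kappa,\sigma)$ and uniform $r$, the law of $\ell_\theta(z)$ is
$$\mu_*+\frac{\sigma h_\theta(\kappa)}3(\delta_1-\delta_0). \tag{4}$$
Also, $\ell_\theta=0$ where $\tau\le1/6$, and $\ell_\theta=1$ where $\tau\ge5/6$. Put $\chi:=(1-6\tau)^++(6\tau-5)^+$. Each of its two terms has integral $1/12$.

Let $k_n$ be the function $0$, $\cos$ or $\sin$ according as $n\equiv0$, $1$ or $2$ modulo $3$. Define
$$G_\theta(z,v):=v+\varepsilon\,\sigma\,h_\theta(\kappa_n)\,\chi(r)\,k_n(v)\quad\text{if }\kappa=\kappa_n,\qquad G_\theta(z,v):=v\quad\text{if }\kappa=0 .$$
This function is jointly continuous, with $|G-v|\le\varepsilon/2$ and $|\partial_vG-1|\le\varepsilon/2$. The utility is
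$$U_\theta(x,z,t):=G_\theta(z,\cdot)^{-1}(t)-\pi\,|x-\ell_\theta(z)| .$$

We have $h_\theta(\kappa)\le\kappa/2$, and distinct points of $K$ satisfy $|\kappa-\kappa'|\ge\max(\kappa,\kappa')/2$. So there is an absolute constant $L$ with the following property: for every $\pi$-Lipschitz function $v$ on $[0,1]$, and each $\theta$ and $\sigma$, the function $G_\theta(z,v(\ell_\theta(z)))$ is $L$-Lipschitz in $(\kappa,r)$.

*Categories $\alpha\in\mathbb T$.* Types lie in $K\times\mathbb T$ and have law $\lambda$. Set $P_\alpha(\kappa,1,r):=(\kappa,r)$ and $P_\alpha(\kappa,-1,r):=(\kappa,r+\alpha)$. The utility is
$$U_\alpha(x,z,t):=t-M\,d(x,P_\alpha(z)),\qquad M:=3L+1 .$$

This economy is regular, and its utilities have the required form. Suppose that it has an equilibrium $(\varphi,\nu,\gamma)$. Below, $\mathsf W$ denotes the $1$-Wasserstein distance.

**Step 1: indirect utilities.** For $\theta\in[0,1]$, let $v_\theta(x):=\sup_zU_\theta(x,z,\varphi_\theta(z))$. For a.e. $\theta$ this is a finite $\pi$-Lipschitz function on $[0,1]$. After discarding a null set of $\theta$, it is jointly Borel. Taking $x=\ell_\theta(z)$ in its definition gives
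$$\varphi_\theta(z)\le G_\theta(z,v_\theta(\ell_\theta(z)))\quad\text{for all }z. \tag{5}$$
For $\gamma_\theta$-a.e. $(x,z)$,
$$v_\theta(x)=U_\theta(x,z,\varphi_\theta(z))\le v_\theta(\ell_\theta(z))-\pi|x-\ell_\theta(z)|\le v_\theta(x).$$
So equality holds in (5) for $\nu$-a.e. $z$. Integrating against $\gamma_\theta$, and using again that $v_\theta$ is $\pi$-Lipschitz, we get
$$\int v_\theta\,d(\ell_\theta\#\nu-\mu_*)=\pi\,\mathsf W(\ell_\theta\#\nu,\mu_*). \tag{6}$$

In the same way, for a.e. $\alpha\in\mathbb T$, the indirect utility $g_\alpha$ is $M$-Lipschitz. It satisfies $\varphi_\alpha\le g_\alpha\circ P_\alpha$, with equality $\nu$-a.e., and
$$\int g_\alpha\,d(P_\alpha\#\nu-\lambda)=M\,\mathsf W(P_\alpha\#\nu,\lambda). \tag{7}$$
In almost every remaining category, the wage is bounded above by a constant, with equality $\nu$-a.e.

By Fubini's theorem, for $\nu$-a.e. $z$ all these equalities hold for almost every category. Since $\varphi(z)$ is integrable, so are $\sup|v_\theta|$, $\sup|g_\alpha|$ and the constants just mentioned. Put
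$$\Phi(z):=\int_0^1G_\theta(z,v_\theta(\ell_\theta(z)))\,d\theta .$$
Balance now shows that, for some constant $C$,
$$\Phi(z)+\int_{\mathbb T}g_\alpha(P_\alpha(z))\,d\alpha\ge C\quad\text{for all }z,\text{ with equality }\nu\text{-a.e.} \tag{8}$$

**Step 2: the form of the quality line.** For a sequence $y=(y_n)_{n\ge0}$ in $[-1,1]$, define
$$\nu_y:=\sum_n2^{-n-1}\,\delta_{\kappa_n}\otimes\Big(\frac{1+y_n}2\delta_1+\frac{1-y_n}2\delta_{-1}\Big)\otimes\mathrm{Leb}.$$
Then $P_\alpha\#\nu_y=\lambda$ for all $\alpha$. Let $\Xi:=\int_{\mathbb T}\mathsf W(P_\alpha\#\nu,\lambda)\,d\alpha$. Integrating (8) against $\nu$ and against $\nu_y$, and using (7), we find
$$\int\Phi\,d\nu+M\,\Xi\le\min_y\int\Phi\,d\nu_y. \tag{9}$$

For a bound in the other direction, let $\bar\Phi(\kappa,\sigma):=\int_{\mathbb T}\Phi(\kappa,\sigma,r)\,dr$ and
$$\tilde g_\alpha(\kappa,r):=\Phi(\kappa,1,r)+\Phi(\kappa,-1,r-\alpha)-\max_\sigma\bar\Phi(\kappa,\sigma).$$
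Each $\tilde g_\alpha$ is $3L$-Lipschitz. Direct computation gives
$$\int_{\mathbb T}\tilde g_\alpha(P_\alpha(\kappa,\sigma,r))\,d\alpha=\Phi(\kappa,\sigma,r)+\bar\Phi(\kappa,-\sigma)-\max_{\sigma'}\bar\Phi(\kappa,\sigma')\le\Phi(\kappa,\sigma,r)$$
and
$$\int\tilde g_\alpha\,d\lambda=\sum_n2^{-n-1}\min_\sigma\bar\Phi(\kappa_n,\sigma)=\min_y\int\Phi\,d\nu_y .$$
Therefore $\int\Phi\,d\nu\ge\min_y\int\Phi\,d\nu_y-3L\,\Xi$. Since $M>3L$, comparison with (9) gives $\Xi=0$.

Thus $P_\alpha\#\nu=\lambda$ for a.e. $\alpha$, and by continuity for all $\alpha$. The part of $\nu$ on $\{\sigma=-1\}$ is then invariant under rotations of $r$. Since the two parts add up to $\lambda$, we have $\nu=\nu_y$ for some $y$. By (9), this $y$ minimizes $\int\Phi\,d\nu_y$, that is,
$$y_nH_n=-|H_n|\quad\text{for all }n,\qquad\text{where }H_n:=\bar\Phi(\kappa_n,1)-\bar\Phi(\kappa_n,-1). \tag{10}$$

**Step 3: the contradiction.** Put $j_\theta:=v_\theta(1)-v_\theta(0)$. By (4) and the choice of $\chi$,
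$$H_n=\int_0^12^{-n-1}\theta^n\Big[\frac23\,j_\theta+\frac\varepsilon6\big(k_n(v_\theta(0))+k_n(v_\theta(1))\big)\Big]d\theta. \tag{11}$$
Again by (4),
$$\ell_\theta\#\nu_y=\mu_*+\frac{Y(\theta)}3(\delta_1-\delta_0),\qquad Y(\theta):=\sum_n4^{-n-1}y_n\theta^n .$$
So (6) reads $Y(\theta)j_\theta=\pi|Y(\theta)|$ for a.e. $\theta$.

Suppose $y\ne0$. Then $Y$ is a nonzero analytic function near $[0,1]$, so it has finitely many zeros there, and $j_\theta=\pm\pi$ a.e. The trigonometric terms in (11) cancel, and
$$\sum_n2^{-n-1}y_nH_n=\frac23\int_0^1Y(\theta)j_\theta\,d\theta=\frac{2\pi}3\int_0^1|Y|\,d\theta>0 .$$
This contradicts (10).

Suppose $y=0$. Then (10) gives $H_n=0$ for all $n$. Polynomials in $\theta^3$ are dense in $C([0,1])$. So a bounded function orthogonal to $\theta^n$, for all $n$ in one residue class modulo $3$, vanishes a.e. The class $n\equiv0$ in (11) gives $j_\theta=0$ a.e. The other two classes then give $\cos v_\theta(0)=\sin v_\theta(0)=0$ a.e., which is impossible. $\square$

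One may take $\Theta$ to be the disjoint union of $[0,1]$, $\mathbb T$ and one atom of buyers. Then all spaces are compact and the data are jointly continuous. Every assumption of [8, Theorem 5] holds except quasi-linearity.

## Appendix

### Proof of Proposition 1

Clearly $S\le I$ on Borel functions. Every standard Borel space carries a compact metric topology that generates its $\sigma$-algebra. Fix such topologies, and put $\Sigma:=\Theta\times X\times Z$.

Let $\mathcal Q$ be the space of those $q\in C(\Theta\times Z)$ with $\int q_\theta(z)\,dm=0$ for all $z$. A probability $\gamma$ on $\Sigma$ is an allocation if and only if
$$\int(u+q)\,d\gamma=\int u\,d\mu\quad\text{for all }u\in C(\Theta\times X),\ q\in\mathcal Q .$$
To see this, test with $q=f-\int f\,dm$ for $f\in C(\Theta\times Z)$. In particular, the set of allocations is weakly compact.

*Continuous functions.* Let $s\ge0$ be continuous. The minimax theorem on $\Delta(\Sigma)$ gives
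$$S(s)=\inf_{u,q}\Big\{\int u\,d\mu+\max_\Sigma(s-u-q)\Big\}.$$
Absorbing the maximum into $u$, we find continuous $u$ and $q\in\mathcal Q$ with $s\le u+q$ and $\int u\,d\mu$ arbitrarily close to $S(s)$. Let $w_\theta:=\min_xu_\theta(x)$. The functions $u-w$ and $q+w$ are nonnegative, and they are admissible for $I(s)$ with $t=\int w\,dm$. Hence $I(s)=S(s)$.

*Upper semicontinuous functions.* Suppose that bounded upper semicontinuous functions $s_n\ge0$ decrease to $s$. Take maximizers $\gamma_n$ for $S(s_n)$ and a limit point $\gamma$. For each $k$ we have $\lim_nS(s_n)\le\int s_k\,d\gamma$, and so $S(s_n)\downarrow S(s)$.

Approximating from above by continuous functions, we deduce that $I=S$ on bounded nonnegative upper semicontinuous functions. Consequently $I$ is continuous along decreasing sequences of such functions.

*Increasing sequences.* Let $0\le s_n\uparrow s$ be arbitrary functions, and suppose $\ell:=\sup_nI(s_n)<\infty$. Choose admissible triples $(u_n,p_n,t_n)$ for $s_n$ with $\int u_n\,d\mu+t_n\le\ell+1/n$. Forward convex combinations have the same properties, so by Komlós' theorem we may assume that $u_n$ converges $\mu$-a.e. Put
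$$u:=\limsup u_n,\qquad p:=\liminf p_n,\qquad t:=\liminf t_n .$$
Then $s\le u+p$ everywhere. Fatou's lemma gives $\int p(z)\,dm\le t$ for every $z$, and $\int u\,d\mu+t\le\ell$. Thus $I(s)=\sup_nI(s_n)$.

*Borel functions.* For $A\subset\Sigma\times[0,1]$, set
$$s_A(\xi):=\sup\big(\{0\}\cup\{r:(\xi,r)\in A\}\big),\qquad\mathrm{Cap}(A):=I(s_A).$$
If $A$ is compact, $s_A$ is upper semicontinuous. If compact sets $A_n$ decrease to $A$, then $s_{A_n}\downarrow s_A$. So $\mathrm{Cap}$ is monotone, and it is continuous along increasing sequences of sets and along decreasing sequences of compact sets.

By Choquet's theorem [10, III.28], the value of such a set function on a Borel set is the supremum of its values on compact subsets. Apply this to $A=\{(\xi,r):r\le s(\xi)\}$, where $s$ is Borel and $0\le s\le1$:
$$I(s)=\sup_{A'\subset A\text{ compact}}S(s_{A'})\le S(s).$$
Homogeneity extends this to bounded $s$, and continuity along $\min(s,n)\uparrow s$ extends it to all $s$. $\square$

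### Proof of Proposition 3

We use Prohorov's theorem for Young measures [4, Theorem I]. Let $\gamma^n$ be measures on the product of a finite measure space with a Polish space $Z$, all with the given first marginal. Suppose $\sup_n\int h\,d\gamma^n<\infty$ for some measurable $h\ge0$ with compact sublevel sets in $z$. Then there are a subsequence and a measure $\gamma$ with the same first marginal such that
$$\int g\,d\gamma\le\liminf_n\int g\,d\gamma^n$$
for every measurable $g\ge0$ that is lower semicontinuous in $z$. In particular, the integrals converge when $g$ is bounded, measurable and continuous in $z$.

Take a minimizing sequence $(\nu_n,\gamma^n)$ for $J$. Apply the theorem over $\Theta_1\times X$ with $h=c$. The $Z$-marginals of the restricted measures are $m(\Theta_1)\nu_n$, so along a subsequence $\nu_n$ converges weakly to some $\nu\in\Delta(Z)$. This subsequence is tight. Hence $\sup_n\int H\,d\nu_n<\infty$ for some $H:Z\to[0,\infty]$ with compact sublevel sets.

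Apply the theorem again, over $\Theta\times X$ with $h=H$, to obtain a limit $\gamma$. Testing with $\mathbf 1_A(\theta)f(z)$, for $f$ bounded and continuous, shows that its marginal on $\Theta\times Z$ is $m\otimes\nu$. Taking $g=c$ gives $J(\gamma)\le V$. Theorem 2 concludes the proof. $\square$

### Proof of Lemma 2

Define the equivalent wage $E_U(x,z,z',t)$ as the unique $t'$ such that $U(x,z',t')=U(x,z,t)$. It is increasing in $t$, and jointly continuous in all its arguments, including $U\in\mathcal U_0$. Let $e(T)$ be the maximum of $|E|$ over $|t|\le T$ and all the other arguments. Put $T:=e(0)+1$ and $R:=e(T)+1$.

The maps $E_U(x,z,z',\cdot)$ and $E_U(x,z',z,\cdot)$ are inverse to each other. Therefore $E_U(x,z,z',T)>0$ for all $U,x,z,z'$.

Write $\omega_j=(U_j,\mu_j)$. The unknowns are a level $t\in[-T,T]$, wages $w_j(z)\in[-R,R]$ for $z\in Z'\setminus\{z_0\}$, and measures $\sigma_j,\nu\in\Delta(Z')$. We set $w_j(z_0):=t$ and $\bar w:=\sum_jm_jw_j$. Kakutani's theorem gives a point at which the following four conditions hold:

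- $\sigma_j$ is the $Z'$-marginal of a measure with $X$-marginal $\mu_j$, concentrated on choices that are optimal in $Z'$ at the wages $w_j$;
- $w_j$ maximizes $\sum_{z\ne z_0}w(z)(\nu(z)-\sigma_j(z))$ over $w$ with values in $[-R,R]$;
- $\nu$ minimizes $\int\bar w\,d\nu'$ over $\nu'\in\Delta(Z')$;
- $t$ minimizes $t'\int\bar w\,d\nu$ over $t'\in[-T,T]$.

Indeed, each condition defines a correspondence with nonempty convex values and closed graph.

Every agent strictly prefers $z_0$ to a quality paid $-R$, and strictly prefers a quality paid $R$ to $z_0$. Let $z\ne z_0$. If $\sigma_j(z)>\nu(z)$, then $w_j(z)=-R$, so $\sigma_j(z)=0$, which is absurd. Hence $\sigma_j\le\nu$ outside $z_0$. If this inequality were strict at some $z$, we would have $w_j(z)=R$ and $\sigma_j(z_0)=0$, so that
$$1=\sum_{z\ne z_0}\sigma_j(z)<\sum_{z\ne z_0}\nu(z).$$
This is impossible, and therefore $\sigma_j=\nu$.

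We have $\int\bar w\,d\nu=\min_{Z'}\bar w$. If this number were positive, then $t=-T$ and $\bar w(z_0)<0$, a contradiction. If it were negative, then $t=T$. In each category, every $z$ charged by $\nu$ is weakly preferred to $z_0$ by some type $x$, so $w_j(z)\ge E_{U_j}(x,z_0,z,T)>0$. This is again a contradiction. Hence $\bar w\ge0$ on $Z'$, and $\bar w=0$ $\nu$-a.e.

Finally, define for all $z\in Z$
$$f_j(z):=\min_{x\in X}\ \max_{z'\in Z'}E_{U_j}(x,z',z,w_j(z')).$$
At the wage $f_j(z)$, no type strictly prefers $z$ to her best choice in $Z'$ at the wages $w_j$. On $Z'$ we have $f_j\ge w_j$, with equality at every quality that some type chooses. So $f_j$ clears $\omega_j$ at $\nu$, and $\sum_jm_jf_j$ has the required properties.

The functions $f_j$ are bounded by $e(R)$. They inherit the modulus of continuity of $E$ on the compact set where $|t|\le R$. By Ascoli's theorem, they lie in a compact set $\mathcal K$ that depends only on $\mathcal U_0$. $\square$
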